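# Reload Cost Trees and the Strength of Forcing Constraints

Claude

*Autonomous unpublished manuscript*

**Gamvros, Gouveia, and Raghavan modeled the reload cost spanning tree problem on a colored graph and compared three nested sets of forcing constraints by experiment. We ask what each set guarantees in the worst case. We assume unit demand between all pairs of nodes, and reload costs that form a metric on the colors and are the same at every node. The first set guarantees nothing: its linear programming bound can be zero when the optimum is positive. With the second set, a polynomial algorithm finds a tree within a factor $O(\min\{\log n,\log^2(q\Phi)\})$ of the bound. Here $n$ is the number of nodes, $q$ the number of colors, and $\Phi$ the ratio of the largest to the smallest positive reload cost. The order $\log n$ is best possible, and so is the order $\log^2 q$ when $\Phi$ is polynomial in $q$. Neither can be improved by the much larger third set or, unless P = NP, by any polynomial algorithm. The squared logarithm comes from online computation: for every reload metric, the worst-case gap is at least the randomized competitive ratio of metrical service systems on the colors.**

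**Keywords:** reload costs; spanning trees; forcing constraints; integrality gap; approximation algorithms; metrical service systems

## 1. INTRODUCTION

A network assembled from several technologies or carriers pays a charge whenever traffic is handed from one to another. Gamvros et al. [9] introduced the reload cost spanning tree problem (RCSTP) to design tree networks under such charges. They gave a flow formulation with one layer per technology, and three increasingly strong ways of tying the flows to the tree, called Sets 1, 2, and 3. In their experiments, Set 2 accounted for most of the improvement in the bound, while Set 3 was too large to be worth using. We ask whether this ranking has a mathematical basis, and how the quality of the bounds depends on the technologies.

An instance consists of a connected simple graph $G=(V,E)$ with $n\ge2$ nodes and a set $C$ of $q\ge2$ colors. Edge $e$ has a color $c_e$ and a routing cost $\ell_e\ge0$; the basic problem of [9] has $\ell=0$. A walk pays the routing costs of its edges, and pays $R(a,b)$ whenever an edge of color $b$ follows one of color $a$. We call the instance *uniform* if every ordered pair of nodes has demand 1, and $R$ is a metric on $C$ that does not depend on the node. **All our results concern uniform instances.** These include the all-pairs instances with unit reload costs tested in [9].

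The cost of a spanning tree is the total cost of its paths between all ordered pairs, and OPT is the least such cost. We write $R_{\max}$ for the largest reload cost and $\Phi$ for its ratio to the smallest positive one. The three linear programming bounds are $LP_1\le LP_2\le LP_3\le\mathrm{OPT}$. We prove the following.

- $LP_1$ can vanish while OPT is positive, even with three colors.
- A tree of cost $O(\min\{\log n,\log^2(q\Phi)\})\cdot LP_2$ can be found in polynomial time.
- The ratio $\mathrm{OPT}/LP_3$ can be $\Omega(\log n)$ with unit reload costs, and $\Omega(\log^2q)$ with $\Phi<q$. Approximation within factors of these orders is NP-hard.

Without reload costs, the uniform problem is the minimum routing cost spanning tree problem. There, a shortest path tree from a median is a 2-approximation [14], and an approximation scheme exists [15]. For arbitrary demands, Hajiaghayi's spanning tree embedding gives a logarithmic ratio [10]. These results concern costs that add over edges, and they do not cover reloads.

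Reload costs originate with Wirth and Steffan [13]. With arbitrary demands the RCSTP has no finite approximation ratio unless P = NP, because deciding whether OPT is zero is NP-complete [9]; see also Amaldi et al. [1]. Raghavan and Sahin [12] give heuristics. We know of no published approximation ratio or worst-case linear programming analysis for the all-pairs problem. The closest positive result is by Chen et al. [6], who merge monochromatic paths to a common root into an arborescence with logarithmically many color changes. We use their theorem for our bound in $n$. Our bound in $q$ is independent of the size of the network and needs a different method. The matching lower bound transfers a theorem of Bubeck et al. [5] on online algorithms to this offline problem.

Section 2 proves the hardness results. Section 3 recalls the formulation and examines the three sets of constraints. Section 4 constructs the trees, and Section 5 combines the bounds. Section 6 concludes. Each proposition is stated after the argument that proves it.

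## 2. COMPLEXITY OF THE UNIFORM RCSTP

All instances in this section have zero routing costs. We build networks in which commodities with different destinations must share a color until their routes separate. Choosing that color amounts to acting without knowing the future.

### 2.1. Request Trees

A *request tree* $Q$ is a finite rooted tree with a nonempty set $S_x\subseteq C$ at each vertex $x$ and rational probabilities $\pi_y$ on its leaves. The root has the set $\{c_0\}$, and each leaf also has a one-element set. A *selection* $f$ picks a color $f(x)\in S_x$ for every $x$. Let $\mathrm{len}_f(y)$ be the sum of the reload costs between consecutive selected colors from the root to leaf $y$. Define

$$\mathrm{ON}(Q)=\min_f\sum_y\pi_y\,\mathrm{len}_f(y),\qquad \mathrm{OFF}(Q)=\sum_y\pi_y\min_f\mathrm{len}_f(y).$$

In a *metrical service system* on $(C,R)$, a server starts at a given color and receives nonempty subsets of $C$ one at a time. It must move into each set before seeing the next, and pays the distance traveled. The randomized competitive ratio $\rho(R)$ is the infimum of those $\gamma$ for which some randomized server pays in expectation at most $\gamma$ times the offline optimum, plus a constant, on every fixed sequence. We use two results of Bubeck et al. [5], in the form given by their equivalence between this problem and the $(q-1)$-server problem.

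- **(B1)** Every $q$-point metric has $\rho(R)=\Omega(\log q)$.
- **(B2)** For infinitely many $q$, the shortest path metric of some unweighted $q$-node graph has $\rho(R)=\Omega(\log^2q)$. Such a metric is integral and has $\Phi<q$.

Let $\gamma>0$, and suppose that $\mathrm{ON}(Q)\le\gamma\,\mathrm{OFF}(Q)$ for every request tree. The inequality then also holds with larger leaf sets. Indeed, attaching below each leaf a request for the last color of its best selection preserves OFF and cannot decrease ON.

A deterministic server for sequences of length $\Delta$ is a selection on the tree of their prefixes. Apply the minimax theorem to the finite game whose payoff is the server's cost minus $\gamma$ times the offline optimum. This gives a randomized server with ratio $\gamma$ on all sequences of length $\Delta$. The ratio also holds on shorter sequences, which can be padded with the request $C$. A diagonal subsequence as $\Delta\to\infty$ gives one server for all lengths, so $\rho(R)\le\gamma$. Note also that $\mathrm{OFF}(Q)=0$ implies $\mathrm{ON}(Q)=0$, by selecting $c_0$ wherever possible.

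For unit reload costs we need a small example, and use the familiar binary tree that also appears in [6]. Take a complete binary tree of depth $\Delta$ whose $q=2^\Delta$ equally likely leaves are the colors. Give the root any one color. For every other vertex $x$, let $S_x$ be the set of leaves at or below $x$. Then $\mathrm{OFF}\le1$. The color selected at a vertex belongs to at most one child's set, so $\mathrm{ON}\ge\Delta/2$. We have proved the following.

**Proposition 2.1.** *For $0<\gamma<\rho(R)$, some request tree has $\mathrm{ON}>\gamma\,\mathrm{OFF}>0$. With unit reload costs, the binary request tree of depth $\Delta$ has $\mathrm{ON}\ge\Delta/2$ and $\mathrm{OFF}\le1$.*

### 2.2. From Request Trees to Networks

A *gadget* is a connected graph with edges of two colors $a,b$ and four distinct ports $a^+,a^-,b^+,b^-$. Each port meets only edges of its own color. There must be an $a$-colored path between the $a$-ports and a $b$-colored path between the $b$-ports. The gadget is *open* if two such paths can be node-disjoint, and *blocked* otherwise.

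Fix a gadget $\Gamma$, a number $\varepsilon>0$, and a request tree of depth $\Delta\ge1$ with $Z$ leaves. For each nonroot vertex $x$ we build a *corridor* as follows.

- A *row* has one node for each color in $S_x$.
- A *plain stage* joins two rows, connecting their two $a$-nodes by an edge of color $a$ for each $a\in S_x$.
- An *$\{a,b\}$-stage* is a plain stage with its edges of colors $a$ and $b$ replaced by a copy of $\Gamma$.
- A *section* consists of a plain stage followed by one stage for each pair of colors in $S_x$. Consecutive stages share a row.
- The corridor consists of $K=\lfloor Z\Delta\Phi\rfloor+1$ sections in series.

The root's corridor is a single node $r$. Join every node in the first row of $x$ to every node in the last row of its parent, using the color of the former node. The last row of a leaf $y$ is a single node $t_y$. Call the resulting graph the *core*, and let $n_0$ be its number of nodes.

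Take the least integer $P\ge\max\{n_0,3n_0^2R_{\max}/\varepsilon\}$ for which all $\pi_yP$ are integers. Attach $W=P^2$ pendant nodes to $r$ by edges of color $c_0$. Attach $\pi_yP$ pendant nodes to each $t_y$ by edges of the color in $S_y$.

The *main pairs* are the $2WP$ ordered pairs consisting of a pendant at $r$ and a pendant at some $t_y$, in either order. Two pendants at $r$ communicate for free. There are at most $2Wn_0+(P+n_0)^2\le6Wn_0$ further pairs. In a tree each costs at most $n_0R_{\max}$, so together they cost at most

$$6Wn_0^2R_{\max}\le2WP\varepsilon.\tag{2.1}$$

Suppose first that $\Gamma$ is open. Each corridor then contains node-disjoint monochromatic *strands* from its first row to its last, one per color. Let $\mathrm{val}(x,a)$ be the least length of a selection from the root to $x$ that ends in $a$. If $x'$ is the parent of $x$, join strand $a$ of $x$ to a strand $b$ of $x'$ minimizing $\mathrm{val}(x',b)+R(b,a)$. This gives a tree, which we extend to a spanning tree. Every main pair belonging to $y$ costs $\min_f\mathrm{len}_f(y)$.

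Now suppose that $\Gamma$ is blocked, and take any spanning tree $T$. Let $A_y$ be the cost of its path from $t_y$ to $r$, including a final reload to $c_0$. Every main pair belonging to $y$ costs at least $A_y$. Call $y$ *cheap* if $A_y\le\Delta R_{\max}$. The path of a cheap leaf changes color at most $\Delta\Phi$ times.

Fix a nonroot vertex $x$ and a cheap leaf $y$ at or below it. The path from $t_y$ to $r$ must cross every section of $x$. Its *crossing* of a section ends at its first visit to the row nearest $r$, and starts at its last earlier visit to the opposite end row. Since rows are separators, the crossing lies inside the section. At most $\Delta\Phi$ crossings of $y$ fail to be monochromatic. As $K>Z\Delta\Phi$, some section is crossed monochromatically by every cheap leaf at or below $x$.

These crossings all have the same color. Otherwise two of them, of colors $a\ne b$, would pass through the gadget of the $\{a,b\}$-stage and meet at an inner node. Both would leave that node on the same edge of $T$ toward $r$, which is impossible.

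Let $f(x)$ be this common color, choosing arbitrarily in $S_x$ if there is no such cheap leaf. The path of a cheap leaf $y$ uses the selected colors of $y$ and its ancestors in order. The triangle inequality gives $A_y\ge\mathrm{len}_f(y)$. For the other leaves this holds because $\mathrm{len}_f(y)\le\Delta R_{\max}$. Together with (2.1), the two cases give the following.

**Proposition 2.2.** *If $\Gamma$ is open, then $\mathrm{OPT}\le2WP(\mathrm{OFF}(Q)+\varepsilon)$. If $\Gamma$ is blocked, then $\mathrm{OPT}\ge2WP\,\mathrm{ON}(Q)$.*

### 2.3. The Transformation from 3-SAT

We use the standard encoding of satisfiability by disjoint paths (compare [8]). Create a node for each occurrence of a literal. For each variable, create two parallel $a$-colored paths, one through its positive occurrences and one through its negative occurrences, each with an extra dummy node. Connect these pairs in series between $a^+$ and $a^-$. For each clause, create three parallel $b$-colored paths of two edges, one through each of its occurrences. Connect these triples in series between $b^+$ and $b^-$.

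An $a$-path chooses the false literals, and a $b$-path chooses one literal per clause. Thus the gadget is open exactly when the formula is satisfiable.

For fixed $R$ and $0<\gamma<\rho(R)$, choose $Q$ and $\varepsilon$ with $\mathrm{ON}>\gamma(\mathrm{OFF}+\varepsilon)$. The network has polynomial size, and by Proposition 2.2 a $\gamma$-approximation decides satisfiability.

For unit reload costs, take $\varepsilon=1$ and the binary request tree with $2^\Delta$ between the size of the formula and twice that size. Then $n=2^{O(\Delta)}$, and the two cases differ by a factor of at least $\Delta/4$.

**Proposition 2.3.** *For each fixed rational metric $R$, approximating the uniform RCSTP within any factor less than $\rho(R)$ is NP-hard. For some constant $\eta>0$, approximation within $\eta\log n$ is NP-hard with unit reload costs and an unrestricted number of colors.*

## 3. THE COLORED GRAPH FORMULATION AND ITS FORCING CONSTRAINTS

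### 3.1. The Three Relaxations

The colored graph has a copy $j_a$ of each node $j$ for each color $a$. An edge $e=\{i,j\}$ joins $i_{c_e}$ to $j_{c_e}$ at cost $\ell_e$. A reload edge joins $j_a$ to $j_b$ at cost $R(a,b)$. In [9], copies are made only for colors incident to a node; by the triangle inequality this makes no difference.

The relaxation has variables $0\le u_e\le1$ with $\sum_eu_e=n-1$. For each ordered pair $(s,t)$, it sends one unit of flow from the copies of $s$ to those of $t$, and it minimizes the total cost. We write $g^{st}_{ij}$ for the flow on arc $(i,j)$ of $G$. No such flow enters $s$ or leaves $t$, and we put $g^{ss}=0$. The forcing constraints, for all edges $\{i,j\}$ and nodes $s,t,p,p'$, are

$$g^{st}_{ij}+g^{st}_{ji}\le u_{\{ij\}},\tag{3.1}$$

$$g^{is}_{ij}+g^{js}_{ji}\le u_{\{ij\}},\tag{3.2}$$

$$g^{sp}_{ij}+g^{sp'}_{ji}\le u_{\{ij\}},\qquad g^{ps}_{ij}+g^{p's}_{ji}\le u_{\{ij\}}.\tag{3.3}$$

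Set 1 is (3.1). Set 2 adds (3.2) and a companion family for commodities with a common origin, which we shall not need. Set 3 is (3.3) and implies all the others. One may halve the model by requiring $g^{ts}$ to be the reverse of $g^{st}$. The solutions we construct have this symmetry, so our results hold under either convention.

### 3.2. The Bound from Set 1

We give an instance on which Set 1 yields no information. Take $n\ge15$ nodes, three colors, unit reload costs, and $\ell=0$. Form a triangle $v_1v_2v_3$, giving color $a$ to the edge opposite $v_a$. For each $a$, add a cycle of color $a$ through all nodes except $v_a$. The cycles can be chosen edge-disjoint from each other and from the triangle. This follows from Dirac's theorem, since each is chosen in a graph on $n-1$ nodes of minimum degree at least $n-8\ge(n-1)/2$.

No color reaches every node, so every spanning tree has positive cost. Put $u_e=1$ on the triangle and $u_e=1/4$ on the cycles. The total is at most $n-1$; raise values until it equals $n-1$. Two triangle nodes use their common edge. Any other pair lies on at least two cycles, and sends $1/4$ unit each way around two of them. No reload occurs.

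**Proposition 3.1.** *For every $n\ge15$, some uniform instance with three colors and unit reload costs has $LP_1=0<\mathrm{OPT}$.*

### 3.3. The Bound from Set 2

We now show that (3.2) makes the relaxation pay for reaching every node from one place, starting in one color. For a *source* $\sigma=(r,c)\in V\times C$, let $d^\sigma(s)$ be the least cost of a walk from $r$ to $s$, including an initial reload from $c$. Put $d^\sigma(r)=0$. Let $d_T^\sigma(s)$ be the corresponding cost of the path in a spanning tree $T$. Define

$$\Lambda=\min_\sigma\sum_{s\in V}d^\sigma(s).$$

A minimizing source can be found by shortest path computations in the colored graph.

For each edge $e=\{i,j\}$, fix an endpoint $i$ and put $\sigma_e=(i,c_e)$. Any walk that starts with $e$ and ends at $s$ costs at least $d^{\sigma_e}(s)$. This is immediate if the walk starts at $i$. If it starts at $j$, delete its first edge.

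Take a solution satisfying (3.2), and fix $s$. Decompose the flows with destination $s$ into paths and cycles. By the triangle inequality, each path costs at least as much as the corresponding walk in $G$. Grouping the paths by their first edge, we see that these commodities cost at least

$$\sum_{e=\{i,j\}}\bigl(g^{is}_{ij}+g^{js}_{ji}\bigr)\,d^{\sigma_e}(s).$$

The coefficients sum to $n-1$, since each of the $n-1$ origins sends one unit. By (3.2) they are bounded by the values $u_e$, which also sum to $n-1$. Hence each coefficient *equals* $u_e$, whatever the destination $s$. Summing over $s$ bounds the objective below by

$$\sum_eu_e\sum_sd^{\sigma_e}(s)\ge(n-1)\Lambda.$$

In the other direction, take a source $\sigma=(r,c)$ and root a tree $T$ at $r$. The path between $s$ and $t$ costs at most $d_T^\sigma(s)+d_T^\sigma(t)$. Indeed, the reload at their lowest common ancestor is at most the sum of two reloads through the color of the edge above that node, or through $c$ if that node is $r$.

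**Proposition 3.2.** *We have $LP_2\ge(n-1)\Lambda$. Every spanning tree $T$ costs at most $2(n-1)\sum_sd_T^\sigma(s)$, for every source $\sigma$.*

### 3.4. The Bound from Set 3

To limit the strength of Set 3, we use a blocked gadget that the relaxation treats as open. It has four inner nodes $z_{ij}$, with $i,j\in\{1,2\}$. Its edges form the two $a$-paths $a^+z_{i1}z_{i2}a^-$ and the two $b$-paths $b^+z_{1j}z_{2j}b^-$. Each $a$-path meets each $b$-path.

Build the network of Section 2.2 with this gadget, placing the $+$ ports nearer to $r$. Direct gadget edges along the listed paths, and all other edges from each row to the next or toward a pendant. This digraph is acyclic. Give weight $\xi=1/2$ to gadget arcs. Give weight 1 to the other corridor arcs, the pendant arcs, and the joining arcs chosen by means of val in Section 2.2. The remaining joining arcs get weight 0. Every node except $r$ has incoming weight 1. Let $u_e$ be the weight of $e$, so that $\sum_eu_e=n-1$.

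For every node $s$ there is a unit flow $\phi^s\le\xi$ from $r$ to $s$, where $\phi^r=0$. To obtain it, walk backward from $s$, choosing incoming arcs with probabilities $\xi$, and record the probability of using each arc. For a pendant $s$ at $t_y$ we make a particular choice instead: follow the chosen joining arcs, and split evenly between the two paths of the current color in each gadget. With the initial reload from $c_0$, this flow costs $\min_f\mathrm{len}_f(y)$.

We now produce one fractional orientation per node, as in Martin's spanning tree formulation [11]. For each arc $(i,j)$ of the digraph, put

$$\xi^s_{ij}=\xi_{ij}-\phi^s_{ij},\qquad \xi^s_{ji}=\phi^s_{ij},$$

$$g^{st}_{ij}=(\phi^t_{ij}-\phi^s_{ij})^+,\qquad g^{st}_{ji}=(\phi^s_{ij}-\phi^t_{ij})^+.$$

Then $g^{st}$ is a unit flow from $s$ to $t$, with $g^{st}\le\xi^s$ and $\xi^s_{ij}+\xi^s_{ji}=u_{\{ij\}}$. This proves the first family in (3.3). The second follows because $g^{ts}$ is the reverse of $g^{st}$.

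The incoming weight of $\xi^s$ is 0 at $s$ and 1 elsewhere. Thus $g^{st}$ does not enter $s$, and by symmetry it does not leave $t$. It sends at most one unit through any node, so it can be completed by reload flows costing at most $R_{\max}$ per core node. Two pendants at $r$ pay nothing, and a main pair for $y$ pays $\min_f\mathrm{len}_f(y)$. Estimate (2.1) covers the other pairs. Hence

$$LP_3\le2WP(\mathrm{OFF}(Q)+\varepsilon),\qquad \mathrm{OPT}\ge2WP\,\mathrm{ON}(Q).$$

Choosing the request trees as in Section 2.3 gives the following.

**Proposition 3.3.** *For every metric $R$, the supremum of $\mathrm{OPT}/LP_3$ over uniform instances with reload costs $R$ is at least $\rho(R)$. With unit reload costs, there are arbitrarily large instances with $\mathrm{OPT}/LP_3=\Omega(\log n)$. Both statements hold with $\ell=0$.*

## 4. BUILDING TREES FROM THE COLORED GRAPH

Fix a source $\sigma=(r,c)$, and write $d$ and $d_T$ without the superscript. By Proposition 3.2, it suffices to find a tree with $\sum_sd_T(s)$ close to $\sum_sd(s)$. The difficulty is that shortest paths may enter a node in many colors, while a rooted tree enters it in only one.

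### 4.1. A Bound in the Number of Nodes

We use Theorem 1.1 of Chen et al. [6], with its algorithmic form in their Theorem 3.1. Suppose that each of $k$ terminals in a directed multigraph with labeled arcs has a path to the root using a single label. Then one can find in polynomial time an arborescence toward the root in which every terminal's path changes label at most $2\log_{4/3}k$ times.

For each $s$ choose an optimal walk $P_s$. We may take it to be simple, since deleting a closed subwalk replaces a sequence of reloads by one that costs no more. Every node on $P_s$ has $d$-value at most $d(s)$, and every color on it is within distance $d(s)$ of $c$.

Start with a zero-cost tree on the nodes with $d(s)=0$. Process the nonempty classes $U_j=\{s:2^{j-1}<d(s)\le2^j\}$ in increasing order. For each $s\in U_j$, take the part of $P_s$ after its last node in the current tree, direct it toward that tree, and give it a private label. Contract the current tree to a root, and apply the cited theorem to attach all of $U_j$.

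The new path from $s\in U_j$ to the old tree has at most $M=1+2\log_{4/3}n$ pieces. Each is a subpath of a chosen walk and costs at most $2^j$. All colors used so far are within $2^j$ of $c$, so the reload at the rootward end of a piece costs at most $2^{j+1}$. Summing over the classes gives $d_T(s)\le\sum_{i\le j}3M2^i\le12M\,d(s)$.

**Proposition 4.1.** *A spanning tree with $d_T(s)=O(\log n)\,d(s)$ for all $s$ can be found in polynomial time.*

### 4.2. A Hierarchy of Colors

To remove the dependence on $n$, we shall merge the layers of the colored graph in pairs. This subsection fixes the order of the merges.

A *hierarchy* is a rooted tree whose vertices, called *groups*, have zero or two children. Each leaf carries a color, and every color occurs at least once. Each internal group $x$ has a weight $w_x>0$ that bounds the reload cost between any two colors below it. For groups $X,Y$ with disjoint leaf sets, the *toll* $\tau(X,Y)$ is the weight of their lowest common ancestor, plus twice the weight of every other group strictly between them. Put $\tau(X,X)=0$.

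We want a shallow hierarchy in which every sequence of colors can be followed at small toll. Repeating points for such a purpose is an idea of Bartal and Mendel [4], and our choice of centers follows Ebrahimnejad and Lee [7]. We need a binary version in which every group along a path is charged.

Scale costs so that the smallest positive reload cost is 1. Put

$$m=\lceil\log_2\Phi\rceil+2,\qquad L=m+\lceil6\log_2q\rceil,\qquad \delta_i=2^{i-3}.$$

Let $B(a,\delta)$ be the set of colors within distance $\delta$ of $a$, and put $b_i(a)=|B(a,\delta_i)|$ for every integer $i$.

*Centers.* For $0\le i\le m$, scan the colors in nonincreasing order of $b_i$. Make a color an *$i$-center* if its distance from every earlier $i$-center exceeds $2\delta_i$. The balls of radius $\delta_i$ about these centers are disjoint. Every color $a$ has a center $p$ within $2\delta_i$ with $b_i(p)\ge b_i(a)$.

Say that an $i$-center $p$ *serves* $a$ if $R(a,p)\le4\delta_i$ and $b_i(p)\ge b_i(a)$. For each $a$, some center $p_i(a)$ serves every color in $B(a,\delta_i)$: take the center just described for a color maximizing $b_i$ in that ball. Each color is a 0-center and, at that level, serves only itself. There is just one $m$-center.

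*The hierarchy.* The leaves are the sequences $(p_m,\ldots,p_0)$ in which each $p_i$ is an $i$-center serving $p_0$. Such a leaf has color $p_0$. Arrange the sequences in the tree of their prefixes.

Consider a prefix ending in $p_i$, with $i\ge1$, and let $A$ be the set of possible next entries. Every $p\in A$ serves a color that $p_i$ also serves, so $R(p,p_i)\le6\delta_i$. If $a$ is the color of any leaf below the prefix, the disjoint balls $B(p,\delta_{i-1})$, $p\in A$, therefore lie in $B(a,11\delta_i)$.

By Kraft's inequality, we can replace the branching at this prefix with a binary tree in which $p$ has depth at most

$$\left\lceil\log_2\frac{\sum_{p'\in A}b_{i-1}(p')}{b_{i-1}(p)}\right\rceil.$$

Suppress vertices with one child. Give the internal groups of this binary tree *level* $i$ and weight $8\delta_i$. This weight is valid because all colors below them are within $4\delta_i$ of $p_i$.

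A leaf of color $a$ now has at most

$$\lambda_i(a)=1+\log_2\frac{|B(a,11\delta_i)|}{b_{i-1}(a)}$$

ancestors of level $i$. Put $\mu_i(a)=1+\log_2(b_{i+4}(a)/b_{i-2}(a))$. Inclusion of balls and telescoping give

$$\lambda_i(a)\le\mu_i(a')\ \text{ if }R(a,a')\le\delta_i/4,\qquad \sum_{i=1}^m\mu_i(a')\le L.\tag{4.1}$$

In particular the height is at most $L$, and there are at most $2^L=(q\Phi)^{O(1)}$ leaves.

*Following a sequence.* Let $c=c_0,c_1,\ldots,c_k$ be a sequence of colors. We may assume consecutive colors differ, since a leaf can be repeated for free. Put $t_j=\sum_{l=1}^jR(c_{l-1},c_l)$. For $1\le i\le m$, call step $j$ *$i$-active* if $(t_{j-1},t_j]$ contains a multiple of $\delta_{i-1}$.

Start at the leaf $X_0=(p_m(c),\ldots,p_0(c))$. At every $i$-active step $j$, reset entry $i-1$ to $p_{i-1}(c_j)$. The distance traveled since that entry was last set is always less than $\delta_{i-1}$, so it serves the current color. We thus obtain leaves $X_j$ of color $c_j$.

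If step $j$ is not $i$-active, it is not active at any higher level. In that case $X_{j-1}$ and $X_j$ agree in entries $m,\ldots,i-1$, and the path between them contains no group of level $i$. Hence

$$\sum_j\tau(X_{j-1},X_j)\le\sum_{i=1}^m\ \sum_{j\ i\text{-active}}16\delta_i\bigl(\lambda_i(c_{j-1})+\lambda_i(c_j)\bigr).\tag{4.2}$$

Define $M_i(t)=\mu_i(c_{l-1})+\mu_i(c_l)$ for $t\in(t_{l-1},t_l]$. To an $i$-active step $j$ assign the interval $I=(t_j-\delta_i/4,t_j]$, which lies in $(0,t_k]$. For $t\in I$ we have

$$\lambda_i(c_{j-1})+\lambda_i(c_j)\le2M_i(t).$$

This is immediate from (4.1) if $t$ belongs to step $j$. If $t$ belongs to a step $l<j$, then $c_l$ is within $\delta_i/4$ of both $c_{j-1}$ and $c_j$, and (4.1) applies again. Each term of (4.2) is therefore at most $128\int_IM_i(t)\,dt$.

For fixed $i$, no point lies in three of these intervals, because three $i$-active steps $j_1<j_2<j_3$ satisfy $t_{j_3}-t_{j_1}>\delta_i/2$. Since $\sum_iM_i(t)\le2L$, the total toll is at most $512Lt_k$.

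**Proposition 4.2.** *In time polynomial in the input size and $q\Phi$, one can construct a hierarchy of height at most $L=O(\log(q\Phi))$ and a leaf $X_0$ of color $c$ with the following property. For every color sequence $c=c_0,\ldots,c_k$, there are leaves $X_j$ of color $c_j$, starting with $X_0$, such that*

$$\sum_j\tau(X_{j-1},X_j)\le512L\sum_jR(c_{j-1},c_j).$$

### 4.3. Merging the Layers

We merge the layers in $L$ rounds. A constant loss per round would be far too large, so we aim for a factor $1+3/L$. The idea is to charge the tolls in advance. Each round discounts its own tolls and lets the resulting shortest paths decide which colors survive. Summed over all discounts, the losses telescope.

For $0\le k\le L$, a *$k$-block* is a maximal group of height at most $k$. The 0-blocks are the leaves, and there is just one $L$-block. A *state* is a pair $(v,X)$ of a node and a $k$-block. A *$k$-labeling* $f$ gives each state $(v,X)$ a color occurring in $X$. It defines a connected graph on the states, with two kinds of edges.

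- For each $e=\{i,j\}$ and each block $X$ containing the color $c_e$, a *link edge* joins $(i,X)$ to $(j,X)$. Its length is $R(f(i,X),c_e)+\ell_e+R(c_e,f(j,X))$.
- For distinct blocks $X,Y$, a *reload edge* joins $(v,X)$ to $(v,Y)$. Its length is $R(f(v,X),f(v,Y))+L\,\tau(X,Y)$.

The *origin* $o$ is the state at $r$ whose block contains $X_0$. We require $f(o)=c$. Let $D_f(s)$ be the distance from $o$ to the nearest state at node $s$.

There is only one 0-labeling. Applying Proposition 4.2 to the colors of an optimal walk shows that it satisfies

$$D_f(s)\le(1+512L^2)\,d(s).\tag{4.3}$$

*One round.* Let $f$ be a $(k-1)$-labeling. The $k$-blocks arise by uniting the two children $Y,Z$ of each group $x$ of height exactly $k$. We call $(v,Y)$ and $(v,Z)$ *twins of weight* $w_x$. To define a $k$-labeling, we keep the label of one twin in each pair and discard the other. States without a twin are kept.

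For a reload edge $e$, let $\theta(e)$ be the part of its toll contributed by groups of height $k$. For a link edge put $\theta(e)=0$. Write the current length as $\alpha(e)+L\theta(e)$, where $\alpha(e)\ge0$. We need three facts.

1. An edge joining twins of weight $w$ has $\theta(e)=w$ and $\alpha(e)\le w$.
2. Every other reload edge at a twin of weight $w$ has $\theta(e)\ge2w$.
3. An edge not joining twins becomes an edge of the new graph. Its new length is at most $\alpha(e)$ plus the weights of its discarded endpoints.

The first two follow from the definitions of tolls and weights. For the third, merging removes exactly the contribution $\theta(e)$ from the toll, and moves a discarded label by at most its weight.

For $\beta\in\{0,1,\ldots,L\}$, let $F_\beta(z)$ be the distance from $o$ to state $z$ under the lengths $\alpha+\beta\theta$. Fix $\beta\ge1$ and a shortest path tree for these lengths. Let $N_\beta(z)$ be the sum of $\theta$ along its path to $z$. Pricing the same path at $\beta-1$ gives

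$$N_\beta(z)\le F_\beta(z)-F_{\beta-1}(z).\tag{4.4}$$

*Choosing the labels.* In each pair of blocks being united, call one even and the other odd. The block containing $X_0$, if it is in such a pair, is called even. Define a priority $\Psi$ along the shortest path tree, starting with $\Psi(o)=0$. Let $z^-$ be the predecessor of $z$.

- If $z$ has no twin, put $\Psi(z)=\Psi(z^-)$.
- If $z$ is a twin of weight $w$, let $\Psi(z)$ be the least even or odd multiple of $w$, according to its block, that is at least $\Psi(z^-)$.

The priority is unchanged along a link edge, and rises by exactly $w$ along an edge joining twins of weight $w$. On any other edge entering such a twin, it rises by less than $2w$. Facts 1 and 2 give

$$0\le\Psi(z)\le N_\beta(z).$$

The priorities of two twins differ by at least their weight. Keep the twin of smaller priority, and call the resulting $k$-labeling $f_\beta$. The origin is kept, so its label is still $c$.

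*Bounding the new distances.* Starting from any state $z$ at node $s$, proceed as follows. From a discarded state, *jump* to its twin. From a kept state other than $o$, *step* to its predecessor.

Steps never increase $\Psi$, and a jump of weight $w$ decreases it by at least $w$. There are thus finitely many jumps, and the process ends at $o$. The total weight $J$ of the jumps is at most $N_\beta(z)$.

By fact 1, a jump of weight $w$ increases $F_\beta$ by at most $(1+\beta)w$. A step along $e$ decreases $F_\beta$ by $\alpha(e)+\beta\theta(e)$. The steps therefore have total $\alpha$-length at most $F_\beta(z)+(1+\beta)J$.

No step joins twins, since that would increase $\Psi$. Every step begins at a kept state, and a step ending at a discarded state is followed by a jump. By fact 3, the steps form a walk in the new graph whose length exceeds their $\alpha$-length by at most $J$. Using (4.4), we obtain

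$$D_{f_\beta}(s)\le F_\beta(z)+(\beta+2)N_\beta(z)\le(\beta+3)F_\beta(z)-(\beta+2)F_{\beta-1}(z).$$

The right side telescopes over $\beta=1,\ldots,L$ to $(L+3)F_L(z)-3F_0(z)$. Choosing $z$ with $F_L(z)=D_f(s)$ gives

$$\frac1L\sum_{\beta=1}^LD_{f_\beta}(s)\le\left(1+\frac3L\right)D_f(s).\tag{4.5}$$

*The tree.* In each round, try all $L$ values of $\beta$ and retain a labeling minimizing $\sum_sD_{f_\beta}(s)$. By (4.5), the $L$ rounds increase this sum by a factor of at most $(1+3/L)^L<21$.

The final graph is $G$ itself. It has one label $f(v)$ per node, with $f(r)=c$, and edge lengths $R(f(i),c_e)+\ell_e+R(c_e,f(j))$. Let $T$ be a shortest path tree from $r$ for these lengths. A reload at $v$ costs no more than two reloads through $f(v)$, so $d_T(s)\le D_f(s)$. Together with (4.3), this proves the following.

**Proposition 4.3.** *In deterministic time polynomial in the input size and $q\Phi$, one can find a spanning tree with*

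$$\sum_sd_T(s)\le21(1+512L^2)\sum_sd(s)=O(\log^2(q\Phi))\sum_sd(s).$$

## 5. WORST-CASE STRENGTH OF THE LINEAR PROGRAMMING RELAXATIONS

Choose a source attaining $\Lambda$. By Proposition 3.2, a tree with $\sum_sd_T(s)\le\kappa\Lambda$ costs at most $2\kappa\,LP_2$.

Build the tree of Proposition 4.1. If $q\Phi\le n$, also build the tree of Proposition 4.3 and return the cheaper one. If $q\Phi>n$, the first tree already meets both guarantees. The running time is polynomial in either case. Propositions 2.3 and 3.3, together with (B1) and (B2), supply the lower bounds.

**Theorem 5.1.** *For the uniform RCSTP, the following hold.*

*(a) A deterministic polynomial algorithm finds a spanning tree of cost at most $O(\min\{\log n,\log^2(q\Phi)\})\cdot LP_2$.*

*(b) With unit reload costs and an unrestricted number of colors, $\mathrm{OPT}/LP_3$ can be $\Omega(\log n)$, and approximation within some constant multiple of $\log n$ is NP-hard.*

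*(c) For every fixed metric $R$, the supremum of $\mathrm{OPT}/LP_3$ is at least $\rho(R)=\Omega(\log q)$. If $R$ is rational, approximation within any factor less than $\rho(R)$ is NP-hard.*

*(d) For infinitely many $q$, there is an integral metric $R$ with $\Phi<q$ for which the suprema of $\mathrm{OPT}/LP_2$ and $\mathrm{OPT}/LP_3$ are both $\Theta(\log^2q)$. Unless P = NP, so is the best polynomial-time approximation ratio.*

*The upper bounds allow nonnegative routing costs, and the lower bounds hold without them.*

## 6. SUMMARY AND CONCLUSIONS

On uniform instances, the worst case supports the choice of Set 2 made on computational grounds in [9]. Set 1 has no finite guarantee. Adding the $n|E|$ inequalities (3.2) forces the first edges of the flows to have the same distribution for every destination, and this is enough for a logarithmic guarantee. The roughly $n^3|E|$ inequalities of Set 3 may help on particular instances. They do not improve the worst-case order in $n$, or in $q$ when $\Phi$ is polynomial in $q$. Our constants are large, and the bounds are not meant to predict the percentage gaps on small test problems.

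Two questions remain. First, can the dependence on $\Phi$ be removed, giving $O(\log^2q)$ for every reload metric? Second, is the worst-case gap of Set 2 within a constant factor of $\rho(R)$ for each individual metric $R$? We have shown this for the metrics in (B2), but in general we have only the lower bound.
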